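# The Critical Time-Step Growth of a Prediction-Correction Method for Large-Scale Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction-correction method of Luo, Lin, and Wu multiplies its time step by a factor $\gamma>1$ whenever the predicted point stays near the constraint surface. This paper determines how large $\gamma$ may be if the method is to find the smallest eigenvalue of every symmetric definite pencil $(A,B)$. We study the predictor used in their convergence analysis, which is that of their algorithm when $B=I$. The asymptotic results hold as $\varepsilon=\log\gamma\to0$, with an initial step of size $o(\varepsilon)$ relative to the reciprocal of the spectral spread. First, the initial weight on the lowest eigenspace that guarantees convergence is asymptotically $\sqrt{\varepsilon/2\pi}\,e^{-\pi^2/(2\varepsilon)}$, and this value cannot be lowered. Second, for a random start in dimension $n$, the critical value of $\varepsilon$ is $\pi^2/(2\log n)$, and we find the limit law of the worst-case failure probability. Third, without the trust-region tests, the exponent $\pi^2/2$ of the critical weight falls to $\pi^2/3$. Finally, an explicit example shows that the published parameters can return the largest eigenvalue.

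## 1. Introduction

In this paper, we consider the smallest eigenvalue of $Ax=\lambda Bx$, where $A$ and $B$ are real symmetric and $B$ is positive definite. Following the continuous methods of [2–4], Luo, Lin, and Wu [1] apply linearly implicit Euler steps to a gradient flow for this problem, and a trust-region rule enlarges the time step geometrically. They prove local superlinear convergence. They also assert that the iterates inherit the global convergence of the flow [1, Remark 4]. However, a large implicit step damps unstable directions as well as stable ones. We therefore ask how fast the time step may grow before the method is captured by a wrong eigenvector.

The earlier results known to us do not answer this question. The theory of pseudo-transient continuation [5] requires an initial step that is small in a problem-dependent sense. The related trust-region method in [6] keeps its shifted Hessian positive definite. The saddle avoidance theorems of [7, 8] concern steps that are constant or eventually constant. Random starts are analyzed in [9] for the power and Lanczos methods, and in [10] for shift-and-invert methods whose shift is kept outside the spectrum. In the method of [1], the shift can enter the spectrum, and no definiteness test is made.

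First, we derive inequalities for one step that hold for every spectrum. Second, we analyze a model with two distinct eigenvalues. The integral that governs it is of the kind familiar from bifurcation delay [11, 12]. Third, we prove the main result (Theorem 6): for slow growth and a small initial step, no pencil of any dimension is worse than this model, even by a constant factor in the required initial weight. Last, we determine the effect of the trust-region tests (Theorem 7) and the critical growth for random starts (Theorem 8). Throughout, $\|\cdot\|$ is the Euclidean norm and the arithmetic is exact.

## 2. Discrete Dynamical Model

Write $B=L^TL$, $C=L^{-T}AL^{-1}$, and $y=Lx$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $C$. We use the predictor

$$\bigl(I+\Delta t_k(C-\lambda_kI)\bigr)y^P_{k+1}=y_k, \tag{1}$$

that is, $(B+\Delta t_k(A-\lambda_kB))x^P_{k+1}=Bx_k$. This is the iteration analyzed in [1, (35)]. It agrees with the implemented predictor [1, (13)] when $B=I$, and all our counterexamples have $B=I$. We make no convergence claim for [1, (13)] with other $B$.

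*Algorithm 1.* Fix $0<\eta_1<\eta_2<1$ and $0<\gamma_2<1<\gamma$.

*Step 1.* Choose a unit vector $y_0$ and $\Delta t_0>0$.

*Step 2.* For $k=0,1,\dots$, set $\lambda_k=y_k^TCy_k$, solve (1), and set $\rho_k=\bigl|1-\|y^P_{k+1}\|\bigr|$. Put $\rho_k=\infty$ if (1) is singular.

- (a) *Growth step.* If $\rho_k<\eta_1$, set $y_{k+1}=y^P_{k+1}/\|y^P_{k+1}\|$ and $\Delta t_{k+1}=\gamma\Delta t_k$.
- (b) *Held step.* If $\eta_1\le\rho_k<\eta_2$, take the same $y_{k+1}$ and set $\Delta t_{k+1}=\Delta t_k$.
- (c) *Rejected step.* Otherwise, set $y_{k+1}=y_k$ and $\Delta t_{k+1}=\gamma_2\Delta t_k$.

Steps (a) and (b) are called *accepted*. The *weight* $w_k$ is the squared norm of the projection of $y_k$ onto the eigenspace of $\mu_1$. We put $\varepsilon=\log\gamma$ and call a problem *admissible* if

$$\Delta t_0(\mu_n-\mu_1)\le\theta .$$

The parameters $\eta_1,\eta_2,\gamma_2$ are fixed. Unless stated otherwise, $o(1)$ refers to $\varepsilon,\theta\to0$ and is uniform in $n$, $C$, and $y_0$.

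We now examine one step, dropping the index $k$ and writing $h=\Delta t$. Let $\langle f(t)\rangle=y^Tf(h(C-\lambda I))y$. This is an average over the spectrum with $\langle t\rangle=0$. Define

$$u=h(\lambda-\mu_1),\qquad q=\tfrac12\langle t^2\rangle,\qquad U=u+q,\qquad V=u+\frac{2q}{u}\quad(u>0).$$

Then $t\ge-u$, and the value $t=-u$ has mass $w$. Multiplying $h$ by a factor multiplies $u$ and $V$ by that factor and $q$ by its square.

Suppose that (1) is nonsingular. A superscript $+$ denotes a quantity evaluated at $y^P/\|y^P\|$ with the old $h$. Put

$$N=\|y^P\|,\qquad d=u-u^+,\qquad D=U-U^+ .$$

The new vector averages the same variable $t$ by $\langle f\rangle^+=N^{-2}\langle f(t)(1+t)^{-2}\rangle$. Since $d=-\langle t\rangle^+$ and $\langle t\rangle=0$, we obtain

$$w^+=\frac{w}{N^2(1-u)^2},\qquad N^2d=\Bigl\langle\frac{t^2(2+t)}{(1+t)^2}\Bigr\rangle . \tag{2}$$

Taking $f=(1+t)^2$ and using the Cauchy–Schwarz inequality gives

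$$N^{-2}=(1-d)^2+2q^+,\qquad N^{-2}\le1+2q. \tag{3}$$

This is Kahan's argument for the residuals of the Rayleigh quotient iteration [13, Section 4.8]. From (3),

$$2D=d^2+(1+2q-N^{-2})\ge d^2 . \tag{4}$$

**Lemma 2.** *Every accepted step has the following properties.*

- *(a) $w^+e^{-8U^+}\ge we^{-8U}(1+2q)(1-u)^{-2}$.*
- *(b) If $u\le2$, then $d\ge0$ and $w^+e^{-8u^+}\ge we^{-8u}(1-u)^{-2}$. If also $u>0$, then $V^+\le V$.*
- *(c) If $0<\sigma<1$, $q\ge\sigma$, and $U\le2+\sigma$, then $D\ge\sigma^4/5000$.*

*Proof.* Acceptance implies $N<2$. By (4), $N^2(1+2q)\le1+2DN^2\le e^{8D}$, and (a) follows from (2).

If $u\le2$, then $t\ge-2$, so $d\ge0$ by (2). By (3), $N^2\le1+2dN^2\le e^{8d}$, which gives the inequality for $w^+$.

Next, put $s=t+u\ge0$, so that $V=\langle s^2\rangle/\langle s\rangle\ge u$. For $s>V$ we have $1+t>1+V-u\ge1$. For $s\le V$ we have $|1+t|\le1+V-u$. Hence
$$s(s-V)\bigl[(1+t)^{-2}-(1+V-u)^{-2}\bigr]\le0 .$$
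Averaging gives $\langle s(s-V)\rangle^+\le0$, that is, $V^+\le V$.

In (c), we again have $u\le2$. Put $t_+=\max(t,0)$ and $r=\langle t_+\rangle$. Jensen's inequality and (2) give
$$N^2\ge\langle(1+t_+)^{-2}\rangle\ge(1+r)^{-2},\qquad 4d\ge\Bigl\langle\frac{t_+^2}{1+t_+}\Bigr\rangle\ge\frac{r^2}{1+r}.$$
If $r\le\sigma/3$, then (4) yields $2D\ge1+2\sigma-(1+r)^2\ge\sigma$. Otherwise $d\ge\sigma^2/48$, and we use $D\ge d^2/2$. $\square$

**Lemma 3.** *A held or rejected step with $U\le2+\eta_1$ lowers $U$ by at least*
$$c=\min\{\eta_1^4/5000,\ (1-\gamma_2)\eta_1/2\}.$$

*Proof.* If $N\le1-\eta_1$, then $q\ge\eta_1$ by (3). If $N\ge1+\eta_1$ or (1) is singular, then $u\ge\eta_1/2$, because $N\le1/(1-u)$ for $u<1$. In both cases $U\ge\eta_1/2$, so a rejection lowers $U$ by at least $(1-\gamma_2)\eta_1/2$. For a held step, we apply Lemma 2(c) in the first case. In the second, (4) gives $2D\ge1-N^{-2}\ge\eta_1/2$. $\square$

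## 3. A Model with Two Eigenvalues

By (2), when $N$ is near one, a step multiplies the weight by about $(1-u)^{-2}$. This is an amplification only for $u<2$. To measure the total amplification, we define

$$F(u)=-\int_0^u\frac{\log|1-s|}{s}\,ds .$$

This function increases on $[0,2]$ and decreases afterward. Its classical values are $F(1)=\pi^2/6$ and $F(2)=\pi^2/4$, and

$$F(2-s)=\frac{\pi^2}{4}-\frac{s^2}{4}+O(s^3). \tag{5}$$

**Lemma 4.** *Let $v_j=\gamma^{j-\alpha}$ with $0<\alpha<1$. If $v_a\le1/2$ and $3/2\le v_b\le4$, then, uniformly in $\alpha,a,b$,*

$$\prod_{j=a}^{b-1}(1-v_j)^{-2}=\frac{1+O(\varepsilon)}{4\sin^2\pi\alpha}\cdot\frac{v_b-1}{1-v_a}\,\exp\frac{2(F(v_b)-F(v_a))}{\varepsilon}. \tag{6}$$

*Proof.* Put $x_j=\varepsilon(j-\alpha)$ and write $-\log|1-e^x|=\psi(x)-\log|x|$, where $\psi(x)=\log\bigl(x/(e^x-1)\bigr)$. The function $\psi$ is smooth and $\psi''$ is integrable on the real line. Thus the trapezoidal rule gives
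$$\sum_{j=a}^{b-1}\psi(x_j)=\frac1\varepsilon\int_{x_a}^{x_b}\psi\,dx+\frac{\psi(x_a)-\psi(x_b)}2+O(\varepsilon).$$
On the other hand, the reflection formula gives
$$\prod_{j=a}^{b-1}|j-\alpha|=\frac{\sin\pi\alpha}{\pi}\,\Gamma(b-\alpha)\,\Gamma(\alpha-a+1).$$
By Stirling's formula, the same trapezoidal expansion therefore holds for $\log|x|$, with the additional term $\log(2\sin\pi\alpha)$. Subtracting the two expansions proves (6). $\square$

Now let $\mu_1$ be simple and $\mu_2=\dots=\mu_n=\mu_1+g$, where $g>0$. With $H=hg$ and $\xi=w/(1-w)$, a direct calculation gives

$$\xi^+=\xi\Bigl(\frac{1+(1+H)\xi}{1-H+\xi}\Bigr)^2,\qquad N^2=\frac{(1+\xi)(1+\xi^+)}{(1+(1+H)\xi)^2}. \tag{7}$$

Put $H_k=g\Delta t_0\gamma^k$, and assume that no $H_k$ equals one. Define the finite numbers

$$P_k=\prod_{j<k}(1-H_j)^{-2},\qquad S=2\sum_{H_k>1}\frac{H_k^2P_k}{H_k-1},\qquad Q=\max_k\,(1+H_k)P_k .$$

**Lemma 5.** *For any $\gamma>1$, if $\xi_0(S+Q/\eta_1)<1$, then every step is a growth step and $\lambda_k\to\mu_1+g$.*

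*Proof.* We may assume that $\xi_0>0$. Generate $\xi_k$ by (7) with $H=H_k$, and put $z_k=P_k/\xi_k$. Then
$$z_{k+1}=z_k\Bigl(\frac{1+\xi_k/(1-H_k)}{1+(1+H_k)\xi_k}\Bigr)^2 .$$
If $H_k<1$, then $z_{k+1}\ge z_k$. If $H_k>1$, the inequality $(1-a)^2(1+b)^{-2}\ge1-2a-2b$ for $a,b\ge0$ gives
$$z_{k+1}\ge z_k-\frac{2H_k^2P_k}{H_k-1}.$$
Hence $z_k\ge1/\xi_0-S>Q/\eta_1$ for all $k$. In particular, no step is singular and $(1+H_k)\xi_k<\eta_1$. By (7), $\rho_k<\eta_1$, so this sequence is the one generated by Algorithm 1. Finally, $P_k\to0$ implies $\xi_k\to0$. $\square$

We choose $g$ so that $\theta/\gamma<H_0\le\theta$ and the $H_k$ are half-integer powers of $\gamma$. The problem is then admissible. Define

$$w_*=\sqrt{\frac{\varepsilon}{2\pi}}\,\exp\Bigl(-\frac{\pi^2-4F(\theta)}{2\varepsilon}\Bigr),\qquad P_*=\frac1{4w_*}\sqrt{\frac{\varepsilon}{2\pi}} . \tag{8}$$

When $\theta=o(\varepsilon)$, we have $w_*\sim\sqrt{\varepsilon/2\pi}\,e^{-\pi^2/(2\varepsilon)}$.

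Since $F(H_0)-F(\theta)=O(\varepsilon\theta)$, Lemma 4 gives, for $3/2\le H_k\le4$,
$$P_k=(1+o(1))\,P_*(H_k-1)\,e^{-2(F(2)-F(H_k))/\varepsilon}.$$
Near $2$, the points $H_k$ have spacing $(2+o(1))\varepsilon$. By (5) and Laplace's method, the terms of $S$ with $3/2\le H_k\le3$ sum to $(8+o(1))P_*\sqrt{2\pi\varepsilon}/(2\varepsilon)$.

The other terms are exponentially small relative to $P_*$. Indeed, for $1<H_k<3/2$ there are $O(1/\varepsilon)$ terms, $P_k$ is increasing, and $1/(H_k-1)=O(1/\varepsilon)$. For $H_k>3$, consecutive terms have ratio at most $\gamma^2/4$. Consequently,

$$S=\frac{1+o(1)}{w_*},\qquad Q=O(P_*)=o(S). \tag{9}$$

## 4. Global Convergence Analysis

For a general spectrum, the shift $\lambda_k-1/\Delta t_k$ can approach an interior eigenvalue, and steps can be held or rejected. We now show that these effects do not raise the threshold found in Section 3.

**Theorem 6.** *Let $0<\kappa<1$. There is $\varepsilon_0>0$, depending only on $\kappa,\eta_1,\gamma_2$, such that the following hold whenever $0<\varepsilon,\theta\le\varepsilon_0$.*

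*(i) For every admissible problem and every start with $w_0\ge(1+\kappa)w_*$, at most $J$ steps are held or rejected, and*
$$0\le\lambda_k-\mu_1\le\frac3{\Delta t_k}\le\frac{K\gamma^{-k}}{\Delta t_0}\qquad(k\ge0). \tag{10}$$
*Here $J$ and $K$ depend only on $\eta_1$ and $\gamma_2$. The angle between $y_k$ and the eigenspace of $\mu_1$ tends to zero superlinearly.*

*(ii) For every $n\ge2$, there is an admissible problem with $B=I$ and $\mu_1$ simple for which every start with $w_0\le(1-\kappa)w_*$ gives $\lambda_k\to\mu_n>\mu_1$.*

*Proof.* Part (ii) follows from Lemma 5 and (9). We prove (i) in four steps.

*Step 1: A barrier.* Choose $0<\beta<1$ and $M\ge1$ so that
$$\zeta(T)=(1-\beta)e^{T^2/2}\int_{-M}^Te^{-s^2/2}\,ds\quad\text{satisfies}\quad\zeta(M)>\frac{\sqrt{2\pi}\,e^{M^2/2}}{1+\kappa}. \tag{11}$$
We have $\zeta'=1-\beta+T\zeta>0$. For $-M<T<0$, positivity follows from $|T|\int_{-\infty}^Te^{-s^2/2}ds<e^{-T^2/2}$, and elsewhere $T\zeta\ge0$. From now on, constants may depend on $M$ and $\beta$.

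Put $\delta=\sqrt\varepsilon$ and
$$T_k=\frac{2-U_k}{\delta},\qquad Z_k=\frac{\delta}{4w_k}\,e^{8(U_k-2)} .$$
A rejected step lowers both $U_k$ and $Z_k$. For an accepted step, $U_{k+1}\le\gamma^2(U_k-D_k)$, and Lemma 2(a) gives, for small $\varepsilon$,

$$\log\frac{Z_k}{Z_{k+1}}\ge\log(1+2q_k)-2\log|1-u_k|-17\varepsilon U_k . \tag{12}$$

For $0\le q,u\le2$, we have $\log(1+2q)\ge q/2$ and $-2\log|1-u|\ge u(2-u)$. If $U\le2$, the sum of these two bounds is at least $U(2-U)/4$. Thus an accepted step satisfies

$$\log\frac{Z_k}{Z_{k+1}}\ge\frac{U_k(2-U_k)}5\qquad\text{if }U_k\le2-\delta . \tag{13}$$

Let $\ell$ be the first index with $T_\ell<M$. If there is none, we go directly to Step 4. Since $U_0\le\theta+\theta^2/2$, we have $\ell\ge1$.

*Step 2: The inequality $Z_\ell\le\zeta(T_\ell)$.* Step $\ell-1$ raises $U$. Hence it is a growth step, $D_{\ell-1}=O(\varepsilon)$, and $T_\ell=M-O(\delta)$. Lemma 2(c) gives $q_{\ell-1}=o(1)$. Since $q^+=q+d-D$, (4) then gives $q_\ell=o(1)$. Therefore $u_\ell=2-o(1)$. Also, $u_k<2$ for all $k\le\ell$, so Lemma 2(b) applies to every accepted step before $\ell$.

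Let $m<\ell$ be the last index with $u_m\le1$. Step $m$ raises $u$, so it is a growth step. It follows that $u_m=\gamma^{-\alpha}$ for some $0<\alpha<1$, and $d_m=O(\varepsilon)$. At this step $1+t>0$, so $N_m\ge1$ by Jensen's inequality, and (3) gives $q_m^+\le d_m$. Consequently,
$$\nu:=u_{m+1}/V_{m+1}=1-O(\varepsilon).$$

For $m<k\le\ell$, put $X_k=\max\{u_k,\nu V_k\}$. By Lemma 2(b), an accepted step multiplies $X_k$ by at most $\gamma$, while a rejected step lowers it. Moreover, $X_{m+1}=u_{m+1}$. Since $V_\ell\ge U_\ell$, we also have $X_\ell>\nu(2-M\delta)$.

Now define
$$G(u)=-2\log|1-u|-8(\gamma-1)u .$$
For small $\varepsilon$, this function increases on $[0,1)$, decreases on $(1,2]$, and is nonnegative up to $2-\delta$. A rejected step raises $\log w-8u$. An accepted step has $u_{k+1}\le u_k^++(\gamma-1)u_k$. Hence Lemma 2(b) gives

$$\log\frac{w_\ell}{w_0}\ge8(u_\ell-u_0)+\sum_{k<\ell,\ k\text{ accepted}}G(u_k). \tag{14}$$

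We compare this sum with a geometric lattice. Let $v_j=\gamma^{j-\alpha}$. Let $a$ be the least integer with $v_a\ge\theta$, and let $b$ be the largest integer with $v_b\le\nu(2-M\delta)$. To each $j$ with $a\le j<b$ we assign an accepted step $k<\ell$.

- For $j<0$, take the first $k$ with $u_{k+1}\ge v_{j+1}$. Then $k<m$ and $v_j\le u_k<v_{j+1}$.
- For $j=0$, take $k=m$.
- For $j>0$, take the first $k>m$ with $X_{k+1}>v_j$. Then $v_{j-1}<X_k\le v_j$, and hence $1<u_k\le v_j$.

These steps are distinct, and each satisfies $G(u_k)\ge G(v_j)$. Thus the sum in (14) is at least
$$\sum_{j=a}^{b-1}G(v_j)=\log\prod_{j=a}^{b-1}(1-v_j)^{-2}-8(v_b-v_a).$$
Here $v_b=2-M\delta+O(\varepsilon)$ and $\theta\le v_a<\gamma\theta$. From (5), (6), and $\sin^2\pi\alpha\le1$, we obtain
$$w_\ell\ge(1-o(1))\,w_0P_*e^{-M^2/2}.$$
By (8) and the assumption on $w_0$,
$$Z_\ell\le(1+o(1))\frac{\sqrt{2\pi}\,e^{M^2/2}}{1+\kappa}.$$
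Since $T_\ell=M-o(1)$, (11) proves the claim.

*Step 3: Invariance of the barrier.* We show by induction that, for $k\ge\ell$,

$$Z_k\le\zeta(\tau_k),\qquad\tau_k=\min\{T_k,M\}, \tag{15}$$

and that $Z_{k+1}\le Z_k$. Since $Z_k>0$, (15) forces $T_k>-M$. A rejected step preserves (15), so we consider an accepted step. Fix a small $\sigma>0$, to be chosen below.

If $T_k\ge M+1$, then $T_{k+1}\ge M$, and (13) completes the induction step.

If $T_k<M+1$ and $q_k\ge\sigma$, then $u_k\le2$ for small $\varepsilon$. Thus (12) gives $Z_{k+1}\le Z_k$, and Lemma 2(c) gives $U_{k+1}\le U_k$. Again (15) is preserved.

It remains to treat $|T_k|<M+1$ and $q_k<\sigma$. We drop the index $k$ and write $E$ for error terms of size $O(\sigma)+o(1)$. Since $2-u=\delta T+q$, (12) gives
$$\log(Z/Z_{k+1})\ge2\delta T+4q-2q^2-O(\varepsilon).$$
Furthermore, $2q=\langle t^2\rangle\ge wu^2$ implies
$$qZ\ge\frac{\delta u^2}{8}e^{-8\delta T}\ge\frac\delta2(1-E).$$
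Combining these estimates with $Z\le\zeta(M)$ and $T\ge\tau$, we obtain

$$Z_{k+1}\le Z-2\delta(1+\tau Z-E). \tag{16}$$

By (15) and $\zeta'>0$, we have $1+\tau Z>\beta$. Hence $Z_{k+1}\le Z$ once $E<\beta$. The right side of (16) increases with $Z$, so

$$Z_{k+1}\le\zeta(\tau)-2\delta\bigl(\zeta'(\tau)+\beta-E\bigr). \tag{17}$$

We next bound $U_{k+1}$. If $D\ge5\varepsilon$, then $U_{k+1}\le U$. Otherwise $q^+\le\sigma+o(1)$ by (4), and
$$U_{k+1}\le\gamma U^++(\gamma^2-\gamma)q^+\le U+2\varepsilon(1+E).$$
In either case $\tau_{k+1}\ge\tau-2\delta(1+E)$, and therefore

$$\zeta(\tau_{k+1})\ge\zeta(\tau)-2\delta\bigl(\zeta'(\tau)+E\bigr). \tag{18}$$

We choose first $\sigma$ and then $\varepsilon_0$ so that all the errors are below $\beta/2$. Then (17) and (18) prove (15) for $k+1$.

*Step 4: Convergence.* By (13) and Step 3, $Z_k$ is nonincreasing and $U_k<2+M\delta$ for all $k$. For small $\varepsilon$,
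$$\varepsilon\sum_k\log\frac{Z_k}{Z_{k+1}}\le\varepsilon\Bigl(8+\log\frac1{w_0}\Bigr)\le6 .$$

Take $c$ from Lemma 3, assume $M\delta\le c/4$, and put $\bar U_k=\min\{U_k,2-c/2\}$. Every held or rejected step lowers $\bar U_k$ by at least $c/4$. A growth step can raise $\bar U_k$ only if $U_k<2-c/2$. By (13), the increase is then at most
$$3\varepsilon U_k\le\frac{30\varepsilon}{c}\log\frac{Z_k}{Z_{k+1}} .$$
Since $\bar U_0\le1$ and $\bar U_k\ge0$, at most $J=(4/c)(1+180/c)$ steps are held or rejected. Thus $\Delta t_k\ge\Delta t_0\gamma^{k-J}\gamma_2^J$. Together with $u_k\le3$, this proves (10).

Finally, suppose that $C$ is not a multiple of $I$. Let $g$ be the distance from $\mu_1$ to the rest of the spectrum, and let $\cos^2\phi_k=w_k$. For large $k$, (1) gives
$$\tan\phi_{k+1}\le\frac{2}{g\Delta t_k-2}\tan\phi_k ,$$
which is superlinear convergence. $\square$

The acceptance test enters this proof through the bound $N<2$, which limits the damage that a shift near an interior eigenvalue can do. The next theorem measures what the test contributes.

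**Theorem 7.** *Modify Algorithm 1 so that every step is a growth step. Let $0<\kappa<1$, and let $\varepsilon$ and $\theta$ be sufficiently small.*

*(i) For every admissible problem, if $w_0\ge e^{-(\pi^2/3-\kappa)/\varepsilon}$, then $\lambda_k\to\mu_1$.*

*(ii) There are an admissible problem with $n=3$ and $B=I$, and a start with $w_0\ge e^{-(\pi^2/3+\kappa)/\varepsilon}$, for which $\lambda_k\to\mu_2>\mu_1$.*

*Proof.* (i) Choose $\bar u<1$ with $2F(\bar u)>\pi^2/3-\kappa/2$. Suppose that $\ell$ is the first index with $u_\ell>\bar u$, and put
$$\Lambda=-\sum_{k<\ell}\log(1-u_k)\ge\sum_{k<\ell}u_k .$$
For $k<\ell$, we have $d_k\ge0$ and $N_k\le1/(1-\bar u)$, so (3) gives $\log N_k^2\le2d_k/(1-\bar u)^2$. Since $d_k=u_k-u_{k+1}/\gamma$ and $u_0<u_\ell/\gamma$, we have $\sum_{k<\ell}d_k\le\varepsilon\Lambda$. Hence (2) gives $\log(1/w_0)\ge(2-O(\varepsilon))\Lambda$.

On the other hand, $u_{k+1}\le\gamma u_k$ implies
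$$F(\bar u)-F(\theta)\le-\varepsilon\sum_{k<\ell}\log(1-\gamma u_k)\le(1+O(\varepsilon))\,\varepsilon\Lambda .$$
These bounds contradict the assumption on $w_0$. Thus $u_k\le\bar u$ for all $k$, and $\lambda_k-\mu_1<1/\Delta t_k\to0$.

(ii) Take the model of Section 3 with $n=2$ and $\mu_1=0$, and let $H_m=\gamma^{1/2}$. Convexity of $-\log(1-e^x)$ for $x<0$ gives $P_m\le e^{2F(1)/\varepsilon}=e^{\pi^2/(3\varepsilon)}$. As in Lemma 5, $\xi_m\le\xi_0P_m$. Choose $\xi_0$ with
$$\varepsilon/8<\xi_0e^{\pi^2/(3\varepsilon)}<\varepsilon/4 .$$
Then $u_m=H_m/(1+\xi_m)>1$, so the shift $s=\lambda_m-1/\Delta t_m$ lies in $(0,g)$. It is a nonconstant rational function of $\xi_0$. We may therefore assume that $s$ differs from every $1/\Delta t_k$. Fix a small closed interval $\mathcal I\subset(0,g)$ around $s$ that contains none of these numbers.

Adjoin a third eigenvalue $\mu\in\mathcal I$ with initial weight $v>0$, scaling the other weights by $1-v$. The shifts before step $m$ are negative. Thus the shift $s(\mu,v)$ at step $m$ is continuous, and $s(\mu,0)=s$. For a fixed small $v$, the function $\mu-s(\mu,v)$ takes both signs on $\mathcal I$, and hence takes arbitrarily small nonzero values. We can therefore make $y_{m+1}$ as close as we wish to the eigenspace of $\mu$.

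Every step is nonsingular at this eigenspace. Let $\chi_k$ be the squared tangent of the angle between it and $y_k$. By continuity, we can arrange that, at some fixed large $k$,
$$g\chi_k<1/\Delta t_k\le\tfrac18\min\{\mu,g-\mu\}.$$
Since $|\lambda_k-\mu|\le g\chi_k$, the next step is nonsingular and $\chi_{k+1}\le\chi_k/9$. The displayed condition then persists, and $\lambda_k\to\mu$. For small $\varepsilon$, the weight $w_0=(1-v)\xi_0/(1+\xi_0)$ satisfies the required bound. $\square$

## 5. Large-Scale Problems

We return to Algorithm 1 and take $y_0=Lx_0$ uniformly distributed on the unit sphere. Let $p_n$ be the supremum, over admissible problems of dimension $n$, of the probability that $\lambda_k$ does not tend to $\mu_1$.

**Theorem 8.** *If $\gamma>1$ and $\theta>0$ are fixed, then $p_n\to1$ as $n\to\infty$. If $n\to\infty$ and $\varepsilon,\theta\to0$, then*

$$p_n=\operatorname{erf}\sqrt{nw_*/2}+o(1). \tag{19}$$

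*In particular, if $\theta\to0$ and $\varepsilon=a/\log n$, then $p_n\to0$ for $0<a<\pi^2/2$ and $p_n\to1$ for $a>\pi^2/2$. If $\theta=o(\varepsilon)$ and*
$$\frac{\pi^2}{2\varepsilon}=\log n-\frac12\log\log n+s$$
*with $s$ fixed, then $p_n\to\operatorname{erf}\bigl(\tfrac12\pi^{1/4}e^{-s/2}\bigr)$.*

*Proof.* Let $W$ be the square of the coordinate of $y_0$ along a unit eigenvector of $\mu_1$. Then $w_0\ge W$, with equality when $\mu_1$ is simple. The distribution function of $nW$ converges uniformly to $\operatorname{erf}\sqrt{x/2}$.

For fixed $\gamma$ and $\theta$, Lemma 5 gives failure whenever $W$ is below a positive constant independent of $n$. Hence $p_n\to1$.

For small $\varepsilon$ and $\theta$, Theorem 6 gives
$$\Pr\{W\le(1-\kappa)w_*\}\le p_n\le\Pr\{W<(1+\kappa)w_*\}.$$
Multiplying $x$ by $1\pm\kappa$ changes $\operatorname{erf}\sqrt{x/2}$ by $O(\kappa)$, uniformly in $x$. Letting $\kappa\to0$ proves (19). The remaining statements follow from (8). In the last one, $nw_*\to\frac12\sqrt\pi\,e^{-s}$. $\square$

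*Remark 9.* Suppose that $\theta\to0$, and take $\varepsilon=a/\log n$ with $0<a<\pi^2/2$. By (10), with probability tending to one, we have $\lambda_k-\mu_1\le\mathrm{TOL}$ after
$$\Bigl\lceil a^{-1}\log n\cdot\log\frac{K}{\Delta t_0\,\mathrm{TOL}}\Bigr\rceil$$
linear solves. No spectral gap or inertia computation is required. The appropriate stopping test is $3/\Delta t_k\le\mathrm{TOL}$, since a small residual alone does not identify the smallest eigenvalue.

*Example 10.* Let $B=I$, $A=\operatorname{diag}(1,2,\dots,2)$, and $x_0=n^{-1/2}(1,\dots,1)^T$. We use the default parameters of [1]: $\eta_1=0.25$, $\eta_2=0.75$, $\gamma=2$, and $\gamma_2=0.5$. The rule [1, (41)] gives $\Delta t_0=0.01$, so $H_k=0.01\cdot2^k$. The rounded values that matter are as follows.

| $k$ | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| $H_k$ | 1.28 | 2.56 | 5.12 | 10.24 | 20.48 |
| $P_k$ | 32.2 | 410.8 | 168.8 | 9.9 | 0.12 |

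They give $S<6300$ and $Q<1500$. Since $\xi_0=1/(n-1)$, Lemma 5 shows that for every $n\ge12500$, all steps are growth steps and $\lambda_k\to2$. The same holds for every start with $w_0\le1/12500$. Thus the assertion in [1, Remark 4] fails on a set of starts whose probability tends to one as $n\to\infty$.

## 6. Conclusions

For the predictor (1) with a small initial step, the growth factor of the time step decides whether the method reliably finds the smallest eigenvalue. As $\gamma\to1$, the critical initial weight is given by (8), uniformly over all spectra and dimensions. For a random start, every fixed growth factor fails on some large problems, and the transition occurs at $\log\gamma\sim\pi^2/(2\log n)$. The trust-region tests improve the exponent of the critical weight from $\pi^2/3$ to $\pi^2/2$. The corresponding question for the predictor [1, (13)] with general $B$ remains open.
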